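# Constant-Factor Optimal Event Triggering at an Exact Update Budget for Linear Plants with Unknown Symmetric I.I.D. Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered model predictive control must decide when a limited number of updates is best spent. Threshold adaptation holds the average update period at a target without a disturbance model, but it does not bound the resulting cost. We give such a bound for known linear plants with a quadratic cost on the prediction error. The trigger statistic is the smallest average cost predicted over several disturbance-free horizons. For every symmetric i.i.d. disturbance law, adaptation with a slowly vanishing gain meets the average budget exactly. Its cost is at most 160 times that of the best causal schedule that knows the law and has the same budget and maximum interval. The constant is independent of the plant, its dimension, the law and the budget. No trigger with convex continuation sets has this property, even if it knows the law. For asymmetric i.i.d. laws we obtain plant-dependent factors, including 9 for single integrators and 25 for double integrators. For bounded disturbances, similar bounds hold for asynchronous agents sharing one budget, up to an arbitrarily small additive term.

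## I. Introduction

### A. Background

Event-triggered model predictive control (MPC) executes a stored plan until a monitored statistic calls for a new one. Its purpose is to obtain better control from a given number of updates. Åström and Bernhardsson showed that this is possible for first-order stochastic systems [1].

Zhu, Shi, Jones and Malikopoulos [2] made the average update period a design input. Their threshold integrates the difference between the target and the realized intervals, and it meets the target without a disturbance distribution. Their evidence that the updates are also well placed is numerical. This paper asks whether one adapted scalar, together with a statistic that ignores the disturbance law, can compete with a scheduler optimized for that law at the same budget.

Equality of the budgets is the main difficulty. The map from threshold to period can have long plateaus, as observed in [2]. Near the edge of a plateau, a small change in the budget can change the optimal cost by an arbitrarily large factor.

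### B. Related Work

*1) Optimal and approximately optimal triggers.* Threshold policies are optimal for scalar plants with symmetric unimodal noise [3], [4]. In higher dimensions the optimal trigger depends on the noise law through a dynamic program, and its continuation set need not be convex [5]. Cogill, Lall and Hespanha [6] give a policy within a factor of six of optimal for a weighted sum of error and transmission rate. Li and Lemmon [7] obtain performance bounds that include unstable plants. These are the closest approximation results. A bound on a weighted sum allows the policy to transmit more often than its comparator, so it gives no cost ratio at a prescribed rate.

*2) Update budgets and periodic control.* Consistent triggers are designed from a stochastic model to perform no worse than periodic control [8]. See [9] for a recent result under a rate constraint, and [10] for an obstruction in terms of the worst-case $\ell_2$ gain. Periodic control can, however, be arbitrarily far from optimal under intermittent disturbances. Shared communication constraints are treated for Gaussian models in [11], [12].

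*3) Origins of the tools.* Our statistic is a truncated Gittins index [13] of the disturbance-free plant. Shisher and Sun [14] use an index of the same form for deterministic age penalties. Comparing two copies of a value function is a form of doubling of variables [15]. The summation over cycles is a drift-plus-penalty argument [16], and preserving the price of a constraint in an approximation bound goes back to [17]. The new step is a comparison of disturbance-free and stochastic stopping rules that is uniform over plants and laws.

### C. Contributions and Organization

All results concern known linear plants, i.i.d. disturbances and quadratic prediction-error costs.

1. For symmetric laws, a look-ahead trigger with vanishing gain is within a factor of 160 of the best causal schedule at the same budget. No density, unimodality or moment condition is needed.
2. For arbitrary laws, the ordinary prediction-error trigger has an explicit plant-dependent factor. A third choice of horizon is never worse than periodic updating for zero-mean laws. A constant gain adds a term proportional to the gain to these bounds.
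3. Convex triggers can lose a factor proportional to the target period, already in dimension two.
4. For bounded disturbances, a common price extends the approximation guarantees to asynchronous agents, with a larger absolute constant and an arbitrarily small additive term.

Section II states the problem. Section III gives the algorithm and the main theorem. Section IV treats convex triggers, Section V treats shared budgets, and Section VI concludes.

## II. Preliminaries and problem formulation

Consider the plant

$$x_{k+1}=Ax_k+Bu_k+w_k,$$

with known matrices and measured state. Events occur at times $0=k_0<k_1<\cdots$, with intervals $\Delta_i=k_i-k_{i-1}\le N$. At each event an inner controller supplies an $N$-step plan and its nominal prediction $\hat x(\cdot\mid k_i)$. Whatever the plan, the error $e_j=x_{k_i+j}-\hat x(k_i+j\mid k_i)$ at age $j$ satisfies

$$e_0=0,\qquad e_{j+1}=Ae_j+w_{k_i+j}. \tag{1}$$

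Fix $\Gamma\succeq0$ and let $c(e)=e^\top\Gamma e$. The sample $k=k_i+j<k_{i+1}$ is charged $c_k=c(e_j)$.

Let $(\mathcal F_k)$ be a filtration such that $\mathcal F_k$ contains $w_0,\dots,w_{k-1}$ and is independent of the later disturbances. A *causal schedule* is one whose events are stopping times. It may be randomized and may depend on the disturbance law. With $S_T=\#\{i:k_i<T\}$, its cost and rate are

$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k<T}c_k,\qquad \mathrm{rate}=\limsup_{T\to\infty}\frac{\mathbb ES_T}{T}.$$

Fix a target period $1\le\alpha<N$. Let $J^*$ be the infimum of $J$ over causal schedules of rate at most $1/\alpha$. Let $J_{\rm per}$ be the cost of the schedule $k_i=\lfloor\alpha i\rfloor$. Without using the disturbance law, we seek:

- **Aim 1:** $k_i/i\to\alpha$ almost surely.
- **Aim 2:** $J\le KJ^*$, with $K$ independent of the law and of $\alpha$.
- **Aim 3:** $J\le J_{\rm per}$.

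**Remark 1 (Closed-loop cost).** Suppose $(A,B)$ is stabilizable and the inner controller is unconstrained MPC with weights $Q,R\succ0$ and Riccati terminal weight $P$. Then $u_k=G\hat x(k\mid k_i)$, where $G$ is the LQR gain. For i.i.d. zero-mean disturbances of covariance $W$, the bound $\Delta_i\le N$ keeps the error, and hence the state, bounded in mean square. Completion of squares shows that the average control cost is $\operatorname{tr}(PW)+J$, with $\Gamma=G^\top(R+B^\top PB)G$. Thus $J$ is exactly the excess cost over updating at every sample.

## III. Threshold-adaptive triggering with look-ahead

### A. Statistic, adaptation and implementation

Define the seminorms and the statistic

$$\|e\|_h^2=\sum_{l=0}^{h-1}c(A^le),\qquad s_j(e)=\min_{1\le h\le H_j}\frac{\|e\|_h^2}{h}. \tag{2}$$

The plan is kept if some horizon has an acceptable predicted average cost. This tolerates both a large error that will soon decay and a small error that will grow later. We consider three horizon rules:

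- **(H1)** $H_j=\min\{H,N-j\}$, where $H=\max\{1,\lfloor\alpha/15\rfloor\}$.
- **(H2)** $H_j=1$.
- **(H3)** $H_j=\max\{1,\lceil\alpha\rceil-j\}$.

**Algorithm 1.** Choose gains $\eta_i$, any $q_0\in\mathbb R$ and a horizon rule. For $i=0,1,\dots$:

1. Compute a plan at $k_i$ and set $\varepsilon_i=\eta_iq_i$.
2. Execute it until the first age $j\in\{1,\dots,N-1\}$ with $s_j(e_j)>\varepsilon_i$. If there is none, take $j=N$.
3. Set $k_{i+1}=k_i+j$ and $q_{i+1}=q_i+\alpha-j$.

For a constant gain this is the recursion $\varepsilon_{i+1}=\varepsilon_i+\eta(\alpha-\Delta_{i+1})$ of [2]. Rule (H2) then gives the algorithm of [2] with the squared weighted prediction error as its statistic.

### B. Assumption and main theorem

**Assumption 1.** The disturbances are i.i.d. copies of a random vector $w$. The gains are positive and nonincreasing, with limit $\eta_\infty\ge0$, and $i\eta_i\to\infty$.

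The law is *symmetric* if $w$ and $-w$ have the same distribution. Let $\kappa\in[1,N]$ be the least number in this interval such that

$$h\,c(e)\le\kappa\|e\|_h^2\qquad\text{for all }e\text{ and }1\le h\le N, \tag{3}$$

and put $K_0=(1+2\sqrt\kappa)^2$. Section III-D bounds $\kappa$.

**Theorem 1 (Three performance guarantees).** *Under Assumption 1, Algorithm 1 achieves Aim 1 with each horizon rule. With $\rho=2\eta_\infty N^2/\alpha$, its cost satisfies the following.*

1. *Under (H1), for every symmetric law, $J\le160J^*+\rho$.*
2. *Under (H2), for every law, $J\le K_0J^*+\rho$.*
3. *Under (H3), for every zero-mean law, $J\le\min\{J_{\rm per}+\rho,\ \kappa K_0J^*+\kappa\rho\}$.*

*In particular, $\rho=0$ for $\eta_i=(i+1)^{-1/2}$.*

*Proof.* When studying one cycle we take $k_i=0$ and let (1) run without resets. Write $C_n=\sum_{j<n}c(e_j)$. Let $\tau$ be the cycle length at threshold $\varepsilon$, and let $t=t(\varepsilon)=\mathbb E\tau$. Bounds with an infinite right-hand side need no proof.

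*Part 1: the budget.* Since $k_i=\alpha i+q_0-q_i$, it suffices to show $q_n=o(n)$ almost surely. A negative $q_i$ forces $\Delta_{i+1}=1$, so $q_n\ge\min\{q_0,-N\}$.

As $\varepsilon\to\infty$, $t(\varepsilon)\to N>\alpha$. Choose $\bar\varepsilon>0$ with $t(\varepsilon)\ge\alpha$ for all $\varepsilon\ge\bar\varepsilon$. The martingale $X_n=\sum_{i<n}(t(\varepsilon_i)-\Delta_{i+1})$ has bounded increments, so $\max_{i\le n}|X_i|=o(n)$ almost surely. Summing from the last index $i<n$ with $\varepsilon_i<\bar\varepsilon$, or from zero if there is none, gives

$$q_n\le\max\{q_0,\ \bar\varepsilon/\eta_n+\alpha\}+2\max_{i\le n}|X_i|=o(n).$$

This proves Aim 1. It follows that $S_T/T\to1/\alpha$ almost surely and in mean.

*Part 2: reduction to one cycle.* Suppose that constants $\beta,a,b\ge0$ satisfy

$$\mathbb EC_\tau\le\beta\varepsilon(t-\alpha)+a\alpha+bt\qquad\text{for all }\varepsilon>0. \tag{4}$$

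For $\varepsilon\le0$ we have $C_\tau=0$, so (4) holds for all thresholds with $\varepsilon$ replaced by $\varepsilon^+=\max\{\varepsilon,0\}$.

We have $(q_{i+1}^+)^2\le(q_i^++\alpha-\Delta_{i+1})^2$. Multiplying by the nonincreasing gains and summing yields

$$\sum_{i<n}\varepsilon_i^+(\Delta_{i+1}-\alpha)\le\frac{\eta_0q_0^2}{2}+\frac{N^2}{2}\sum_{i<n}\eta_i.$$

Apply (4) conditionally at each event $k_i<T$. These cycles have total length at most $T+N$, so

$$\mathbb E\sum_{k<T}c_k\le a\alpha\,\mathbb ES_T+b(T+N)+\frac\beta2\Big(\eta_0q_0^2+N^2\,\mathbb E\sum_{i<S_T}\eta_i\Big).$$

By Part 1,

$$J\le a+b+\beta\rho/4. \tag{5}$$

*Part 3: a lower bound for all schedules.* For $g>0$ define

$$V_0=0,\qquad V_r(x)=\max\{0,\ g-c(x)+\mathbb EV_{r-1}(Ax+w)\}. \tag{6}$$

This is the value of collecting $g-c$ per sample, starting from $x$ and stopping within $r$ samples. The functions are continuous and satisfy $0\le V_{r-1}\le V_r\le gr$. The time $\sigma_g=\min\{j:V_{N-j}(e_j)=0\}$ is optimal, so

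$$V_N(0)=g\,\mathbb E\sigma_g-\mathbb EC_{\sigma_g}.$$

Each cycle of a causal schedule, truncated at $T$, is an admissible stopping rule. Hence

$$gT-\mathbb E\sum_{k<T}c_k\le V_N(0)\,\mathbb ES_T. \tag{7}$$

Dividing by $T$, passing to the limit and optimizing over schedules gives

$$V_N(0)\ge\alpha(g-J^*)\qquad\text{for every }g>0. \tag{8}$$

Suppose now that, for some $\gamma\ge g$ and $b'\ge0$,

$$\sigma_g\le\tau,\qquad\mathbb E[C_\tau-C_{\sigma_g}]\le\gamma\,\mathbb E[\tau-\sigma_g]+b't. \tag{9}$$

Since $\mathbb EC_{\sigma_g}-\gamma\,\mathbb E\sigma_g\le-(\gamma/g)V_N(0)$, inequality (8) implies

$$\mathbb EC_\tau\le\gamma(t-\alpha)+(\gamma/g)\,\alpha J^*+b't. \tag{10}$$

*Part 4: the three horizon rules.* We use the lemmas of Section III-C.

*Case 1: (H1).* Let $g=\varepsilon/(9+4t/H)$. Put $\beta=1$ if $H=1$, and $\beta=\alpha/(\alpha-8H)\le15/7$ otherwise. Lemmas 2(b), 3 and 4 give (9) with $\gamma=\beta\varepsilon$ and $b'=2\beta J^*$. Then (10) is (4) with

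$$a=9\beta J^*,\qquad b=\beta(2+4\alpha/H)J^*.$$

If $H=1$, then $\alpha<30$ and $a+b\le131J^*$. Otherwise $y=\alpha/H\in[15,22.5]$, and

$$a+b=\frac{y(11+4y)}{y-8}\,J^*\le157J^*,$$

because the fraction is convex on this interval and is below 157 at both ends. Apply (5).

*Case 2: (H2).* Let $g=\varepsilon/K_0$. A threshold crossing means $c(e_\tau)>\varepsilon$, so $\sigma_g\le\tau$ by Lemma 2(a). Before $\tau$, each sample costs at most $\varepsilon$. Thus (9) holds with $\gamma=\varepsilon$ and $b'=0$. This gives (4) with $(\beta,a,b)=(1,K_0J^*,0)$.

*Case 3: (H3).* A crossing again implies $c(e_\tau)>\varepsilon$. By (3), each earlier sample costs at most $\kappa\varepsilon$. The preceding argument gives (4) with $(\beta,a,b)=(\kappa,\kappa K_0J^*,0)$.

For the periodic comparison, let $n\in\{\lfloor\alpha\rfloor,\lceil\alpha\rceil\}$. If $n\le j<\tau$, then $H_j=1$ and $c(e_j)\le\varepsilon$. On $\{\tau<n\}$ we have $n-\tau\le H_\tau$, and Jensen's inequality gives

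$$\mathbb E[C_n-C_\tau\mid\mathcal F_\tau]\ge\|e_\tau\|_{n-\tau}^2\ge\varepsilon(n-\tau).$$

Therefore $\mathbb EC_\tau\le\mathbb EC_n+\varepsilon(t-n)$. Averaging over the two values of $n$, with mean $\alpha$, gives (4) with $(\beta,a,b)=(1,J_{\rm per},0)$. ∎

**Remark 2.** Aim 3 does not imply Aim 2 for any $K$. Take $A=\Gamma=1$ and $\alpha>1$, and let $w$ be nonzero with a sufficiently small positive probability. Updating after every nonzero disturbance is then within budget, so $J^*=0<J_{\rm per}$.

### C. Comparing the trigger with optimal stopping

The first lemma removes the disturbance law from the problem. Two trajectories driven by the same disturbances have a deterministic difference, and both can be cheap only if that difference is small. For a fixed $g>0$ define

$$v_r=\sup_xV_r(x),\qquad\psi_r(d)=\sup_x\,[V_r(x)+V_r(x+d)]-v_r.$$

Then $0\le\psi_r\le v_r$, $\psi_0=0$, and $v_r$ is nondecreasing in $r$.

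**Lemma 1 (Two trajectories).** *For any law, if $1\le h\le r$ and $\psi_{r-l}(A^ld)>0$ for $0\le l<h$, then*

$$\psi_r(d)+\tfrac12\|d\|_h^2\le2gh+\psi_{r-h}(A^hd). \tag{11}$$

*Proof.* Suppose $\psi_r(d)>0$. The supremum may be restricted to points with $V_r(x)+V_r(x+d)>v_r$. At such points both terms are positive, so both equal the second expression in (6). Since $c(x)+c(x+d)\ge c(d)/2$, their sum is at most

$$2g-\tfrac12c(d)+v_{r-1}+\psi_{r-1}(Ad).$$

Using $v_{r-1}\le v_r$ proves the case $h=1$. Iteration proves (11). ∎

For an integer $H\ge1$ and $\varepsilon>0$, the *$H$-trigger* is the stopping time $\tau$ with threshold $\varepsilon$ and horizons $H_j=\min\{H,N-j\}$. As before, $t=\mathbb E\tau$.

**Lemma 2 (The trigger does not stop too early).**

*(a) For any law and $r\le N$, $V_r(e)>0$ implies $c(e)\le K_0g$.*

*(b) For a symmetric law, the $H$-trigger satisfies $\sigma_g\le\tau$ when $g=\varepsilon/(9+4t/H)$.*

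*Proof.* (a) Take $0<\delta<V_r(e)$ and $z$ with $V_r(z)>v_r-\delta>0$. By (6), $v_r-\delta<g-c(z)+v_r$, so $c(z)<g+\delta$. Also $\psi_r(e-z)>0$.

Apply (11) with the first $h$ for which $\psi_{r-h}(A^h(e-z))=0$. This gives $\|e-z\|_h^2\le4gh$, and hence $c(e-z)\le4\kappa g$. The triangle inequality for $\sqrt c$, followed by $\delta\to0$, proves (a).

(b) *Step 1: $v_N\le2gt$.* From $V_r(x)\le g+\mathbb EV_{r-1}(Ax+w)$ and optional stopping,

$$V_N(x)\le gt+\mathbb EV_{N-\tau}(A^\tau x+e_\tau).$$

Negating all disturbances preserves their law and $\tau$, and it negates $e_\tau$. Averaging the two resulting bounds gives

$$v_N\le gt+\tfrac12v_N+\tfrac12\mathbb E\psi_{N-\tau}(2e_\tau). \tag{12}$$

Put $r=N-\tau$ and suppose $\psi_r(2e_\tau)>0$. Then $\tau<N$, so the threshold was crossed. Let $h$ be the smaller of $H$ and the first $l$ with $\psi_{r-l}(2A^le_\tau)=0$. Since $h\le H_\tau$, we have $\|e_\tau\|_h^2>\varepsilon h$. By (11),

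$$0<\psi_r(2e_\tau)\le\psi_{r-h}(2A^he_\tau)-2h(\varepsilon-g).$$

The term $\psi_{r-h}(2A^he_\tau)$ cannot vanish, so $h=H$. In all cases, therefore,

$$\psi_{N-\tau}(2e_\tau)\le\max\{0,\ v_N-2H(\varepsilon-g)\}.$$

Substitution in (12) yields $\min\{v_N/2,\ H(\varepsilon-g)\}\le gt$. Since $H(\varepsilon-g)=g(8H+4t)>gt$, the claim follows.

*Step 2: $V_r(e)>0$ implies $s_{N-r}(e)\le\varepsilon$.* By symmetry, $V_r$ is even. Take $0<\delta<V_r(e)/2$ and $z$ with $V_r(\pm z)>v_r-\delta$. Then

$$\psi_r(e\pm z)>0,\qquad\psi_r(2z)\ge v_r-2\delta>0.$$

Let $h$ be the smaller of $H$ and the first $l$ at which $\psi_{r-l}(A^ld)=0$ for some $d\in\{e+z,e-z,2z\}$. Then $1\le h\le\min\{H,r\}$, and (11) gives

$$\tfrac12\|e\pm z\|_h^2\le2gh+\psi_{r-h}(A^h(e\pm z)), \tag{13}$$

$$v_r-2\delta+2\|z\|_h^2\le2gh+\psi_{r-h}(2A^hz). \tag{14}$$

Use $\psi_{r-h}\le v_r$ in both, and add the two versions of (13). The parallelogram identity gives

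$$\|z\|_h^2\le gh+\delta,\qquad\|e\|_h^2\le4gh+2v_r. \tag{15}$$

At least one of three cases holds.

- The last term of (13) vanishes for one sign. Then $\|e\|_h\le2\sqrt{gh}+\sqrt{gh+\delta}$.
- The last term of (14) vanishes. Then $v_r\le2gh+2\delta$, and (15) gives $\|e\|_h^2\le8gh+4\delta$.
- $h=H$. Then (15) and Step 1 give $\|e\|_H^2\le4gH+4gt$.

Letting $\delta\to0$ shows $s_{N-r}(e)\le g\max\{9,\ 4+4t/H\}\le\varepsilon$. Hence $V_{N-\tau}(e_\tau)=0$, which proves (b). ∎

The statistic ignores future disturbances. The next lemma shows that this costs at most

$$F=\mathbb E\min\{\|w\|_{H-1}^2,\ \varepsilon H\}$$

per sample. Note that $F=0$ when $H=1$.

**Lemma 3 (Cost of continuing).** *For a symmetric law, the $H$-trigger and any stopping time $0\le\sigma\le\tau$ satisfy*

$$\mathbb E[C_\tau-C_\sigma]\le(\varepsilon+F)\,\mathbb E[\tau-\sigma].$$

*Proof.* Define

$$U_r(e)=\max_{0\le h\le\min\{H,r\}}\big(\varepsilon h-\|e\|_h^2\big)\in[0,\varepsilon H].$$

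Then $U_{N-\tau}(e_\tau)=0$. At an age $j<\tau$, with $r=N-j$ and $e=e_j$, the maximum is attained at some $h\ge1$. Thus $U_r(e)=\varepsilon-c(e)+y$, where

$$y=\varepsilon(h-1)-\|Ae\|_{h-1}^2\le\varepsilon H.$$

Using the horizon $h-1$ and the parallelogram identity,

$$\tfrac12\big[U_{r-1}(Ae+w)+U_{r-1}(Ae-w)\big]\ge\max\{0,\ y-\|w\|_{h-1}^2\}\ge y-\min\{\|w\|_{H-1}^2,\varepsilon H\}.$$

By symmetry, on $\{j<\tau\}$,

$$c(e_j)\le\varepsilon+F+\mathbb E[U_{N-j-1}(e_{j+1})\mid\mathcal F_j]-U_{N-j}(e_j).$$

Sum over $\sigma\le j<\tau$ and take expectations. The $U$ terms telescope to $-\mathbb EU_{N-\sigma}(e_\sigma)\le0$. ∎

It remains to show that $F$ can be much larger than $\varepsilon$ only if every schedule within budget is expensive.

**Lemma 4 (Unavoidable disturbance cost).** *If the law is symmetric, (8) holds and $\alpha>8H$, then*

$$\varepsilon+F\le\frac{\alpha}{\alpha-8H}\,(\varepsilon+2J^*).$$

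*Proof.* In this proof use (6) with $g=(\alpha J^*+4\varepsilon H)/(\alpha-8H)$. The claim is equivalent to $F\le2g$, so assume $F>0$. Write $V=V_N$ and $v=v_N$. By (8),

$$v/4\ge2gH+\varepsilon H. \tag{16}$$

For the process (1) without resets, define

$$D_j=C_j+\|e_j\|_H^2,\qquad\nu=\min\{j:D_j>2gH\}.$$

*Step 1: growth of $D_j$.* Fix $j<\nu$, and let $D^\pm$ be the values of $D_{j+1}$ for the next disturbances $\pm w$. We have

$$D_j=C_{j+1}+\|Ae_j\|_{H-1}^2,\qquad D^\pm\ge C_{j+1}+\|Ae_j\pm w\|_{H-1}^2.$$

Hence $(D^++D^-)/2\ge D_j+\|w\|_{H-1}^2$. If either $D^\pm$ exceeds $v/2$, the average of $\min\{D^\pm,v/2\}$ is at least $v/4$, which is at least $D_j+\varepsilon H$ by (16). Combining the two cases gives

$$\mathbb E[\min\{D_{j+1},v/2\}\mid\mathcal F_j]\ge D_j+F\qquad\text{on }\{j<\nu\}.$$

Stopping at $\min\{\nu,n\}$ and letting $n\to\infty$ shows that $\mathbb E\nu<\infty$. It also gives the first of the bounds

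$$\Phi:=\mathbb E\min\{D_\nu,v/2\}\ge F\,\mathbb E\nu,\qquad\Phi\ge2gH. \tag{17}$$

The second follows from (16) and the definition of $\nu$.

*Step 2: an upper bound on $\Phi$.* Start two copies $x_j^\pm$ of the error recursion at any point $x$. Drive them by $\pm w_j$ for $j<\nu$, and both by $w_j$ afterwards. By symmetry, each has the transition law in (6). Their difference $d_j$ equals $2e_j$ up to time $\nu$ and $2A^{j-\nu}e_\nu$ afterwards. Consequently,

$$\sum_{j<\nu+H}c(d_j)=4D_\nu.$$

Let $Y_j=V(x_j^+)+V(x_j^-)$. Let $\zeta$ be the smaller of $\nu+H$ and the first time at which one of these two terms vanishes. Since $V_{N-1}\le V$, equation (6) gives, for $j<\zeta$,

$$Y_j\le2g-\tfrac12c(d_j)+\mathbb E[Y_{j+1}\mid\mathcal F_j].$$

As $Y_j$ is bounded and $\mathbb E\zeta<\infty$,

$$2V(x)\le2g(\mathbb E\nu+H)+\mathbb E\Big[Y_\zeta-\tfrac12\sum_{j<\zeta}c(d_j)\Big].$$

The bracket is at most $v$ if $\zeta<\nu+H$, and at most $2v-2D_\nu$ otherwise. It is therefore at most $2v-2\min\{D_\nu,v/2\}$. Taking the supremum over $x$ and using (17) gives

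$$\Phi\le g\,\mathbb E\nu+gH\le g\Phi/F+\Phi/2.$$

Since $\Phi>0$, we obtain $F\le2g$. ∎

### D. Computing the plant constant

The following bounds do not depend on $N$ or $\alpha$. Through part 2 of Theorem 1, they apply to skewed and biased disturbances as well.

**Lemma 5 (Bounds on $\kappa$).**

1. *If $A^\top\Gamma A\succeq\Gamma$, then $\kappa=1$ and $K_0=9$.*
2. *If $(A-I)^2=0$, then $\kappa\le4$ and $K_0\le25$.*
3. *If all eigenvalues of $A$ have modulus at least one and its minimal polynomial has degree $n_0$, then $\kappa\le8n_0^2$ and $K_0\le45n_0^2$.*

*Proof.* In case 1, $c(A^le)$ is nondecreasing in $l$.

In case 2, each coordinate $f(l)$ of $\Gamma^{1/2}A^le$ is affine in $l$. Expand it in the orthogonal functions $1$ and $l-(h-1)/2$. Cauchy–Schwarz gives

$$f(0)^2\le\Big(\frac1h+\frac{3(h-1)}{h(h+1)}\Big)\sum_{l<h}f(l)^2\le\frac4h\sum_{l<h}f(l)^2.$$

In case 3, (3) is immediate for $h\le4n_0^2$. For larger $h$, put $n=\lceil h/n_0\rceil-1$. By [18], there is a polynomial $p$ of degree at most $n$ with $p(0)=1$, $p(1)=0$ and

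$$\max_{|z|\le1}|p(z)|=\Big(\cos\frac{\pi}{2(n+1)}\Big)^{-(n+1)}\le\exp\frac2{n+1}.$$

Multiply the polynomials $p(z/\lambda)$ over the roots $\lambda$ of the minimal polynomial, with multiplicity. The product has the form $1+\sum_{l=1}^{h-1}a_lz^l$ and annihilates $A$. Parseval's identity gives

$$\sum_l|a_l|^2\le\exp(4n_0^2/h)-1\le8n_0^2/h.$$

Apply Cauchy–Schwarz to $\Gamma^{1/2}e=-\sum_la_l\Gamma^{1/2}A^le$. ∎

In case 1 the three horizon rules give the same statistic. For zero-mean laws and vanishing gain, the ordinary prediction-error trigger then satisfies $J\le\min\{J_{\rm per},9J^*\}$.

## IV. Case I: the limits of convex triggers

Call a schedule *convex* if, at each sample $k$ of age less than $N$, it keeps the plan exactly when the error lies in a convex set determined by $\mathcal F_{k-1}$. The set may be empty or random, and it may depend on the disturbance law. This class includes periodic schedules and all fixed or adaptive thresholds on a norm, a maximum of norms, or the accumulated quadratic cost.

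**Theorem 2 (Convex triggers have no uniform factor).** *For all integers $N\ge2$ and $1\le L\le N$, there are a plant of dimension $L+1$, a weight $\Gamma$, a symmetric finitely supported law and a target $\alpha\in[N/2,N)$ with the following property. Every convex schedule of rate at most $(1+\delta)/\alpha$, where $\delta=L/(1400N)$, has*

$$J>0\qquad\text{and}\qquad J\ge\frac{N}{64L}\,J^*.$$

For $L=1$ the loss is of order $\alpha$ in dimension two. For larger $L$, a loss of order $1/\delta$ persists even with a fraction $\delta$ of extra updates.

*Proof.* *Part 1: the example.* Let $A(e^0,\dots,e^L)=(e^1,\dots,e^L,0)$ and $c(e)=(e^0)^2$. Put $p=1/(14N)$ and $Z=N+2$. The disturbance acts on coordinates $0$ and $L$ as follows.

| Type | $(w^0,w^L)$ | Probability of each value |
|---|---|---|
| spike | $(\pm2,0)$ | $pL/(4N)$ |
| delayed | $(0,\pm2Z)$ | $p$ |
| mixed | $(\pm1,\pm Z)$, all four sign choices | $p$ |

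Otherwise $w=0$. This has probability $p_0\ge1-1/(2N)$, so $p_0^N\ge1/2$. The midpoint of any spike and any delayed value is a mixed value.

Say that an age is *accepted* if it precedes the end of the cycle. The *baseline* rule accepts each age below $N$ until the first one with nonzero cost. Suppose age $j$ is accepted and the baseline is followed afterwards. Denote the expected number of accepted ages from $j$ on by

- $u_j$, if $Ae_j=0$;
- $y_j$, if $e_j$ is a delayed or mixed value.

With $u_N=y_N=0$, we have for $j<N$

$$u_j=1+p_0u_{j+1}+2py_{j+1},$$

$$\tfrac12(N-j)\le u_j\le N-j,\qquad\tfrac12\min\{L,N-j\}\le y_j\le L.$$

In particular, $u_j\le2Ny_j/L$.

*Part 2: convex schedules.* Give each accepted age the reward $1-2Lc(e_j)$. After accepting a delayed or mixed value at age $j$, no rule collects more further reward than the baseline. Indeed, a rule that accepts a later nonzero cost but not age $j+L$ collects at most $L-2L<0$. A rule that accepts age $j+L$ incurs a cost of at least $N^2$, so its further reward is also negative.

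We claim that, after accepting age $j$ with $Ae_j=0$, a convex rule has expected further reward at most $u_j-1$. This holds for $j=N-1$. Suppose it holds for $j+1$. The next error equals the next disturbance, and accepting it is worth at most

- $u_{j+1}$ for zero or a spike;
- $y_{j+1}$ for a delayed value;
- $y_{j+1}-2L\le-y_{j+1}$ for a mixed value.

The spikes together contribute at most $pLu_{j+1}/(2N)\le py_{j+1}$. A convex set that contains a spike must omit a delayed value or contain a mixed value. Either possibility removes at least $py_{j+1}$. The total is therefore at most $p_0u_{j+1}+2py_{j+1}$, which proves the claim.

Each cycle thus has expected reward at most $u_0$. Truncation at $T$ preserves convexity, so summing as in (7) gives

$$1-2LJ\le u_0(1+\delta)/\alpha. \tag{18}$$

*Part 3: a better schedule.* Follow the baseline, but also accept the first nonzero error if it is a spike at an age $j\le N/2$. This occurs with probability

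$$\omega\ge\frac{pL}{2N}\cdot\frac N3\cdot\frac12=\frac{L}{168N}.$$

Define $\alpha$ as the mean cycle length of this schedule. Then $N/2\le u_0\le\alpha<N$, and

$$\alpha\ge u_0+\omega N/4,\qquad J^*\le4\omega/\alpha.$$

Since $\delta\le\omega/8$, inequality (18) gives $2L\alpha J\ge\omega N/4-\delta N\ge\omega N/8$. Both conclusions follow. ∎

The continuation set of (2) is a union of possibly degenerate ellipsoids. Theorem 2 shows that nonconvexity is necessary for part 1 of Theorem 1. It also shows that the worst-case order $K_0=O(N)$ in part 2 cannot be improved.

## V. Case II: asynchronous agents with a shared budget

### A. Team model and price adaptation

Consider $M$ agents with error models $(A_m,\Gamma_m)$ and a common maximum interval $N$. Their joint disturbance is bounded and i.i.d. in time, with arbitrary dependence across agents. Let $\bar c\ge1$ bound every agent's cost at all ages up to $N$. The algorithm does not use $\bar c$.

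The team may make $\bar r$ local updates per sample on average, where $M/N<\bar r\le M$. Let $J^*_{\rm team}$ be the infimum of the average total cost over centralized causal schedules within this budget. These schedules also choose how to divide the budget.

Fix $0<\mu\le1/(2N)$. If $n_k$ agents update at sample $k$, a common price evolves by

$$\theta_0=0,\qquad\theta_{k+1}=\max\{0,\ \theta_k+\mu^2(n_k-\bar r)\}. \tag{19}$$

Each agent keeps a level $\gamma>0$, initially 1. At the start of a cycle it reads the price $\theta$. It then uses one of two rules, chosen once for that agent.

- **Symmetric law:** use the $H$-trigger with $\varepsilon=\gamma/4$ and $H=\max\{1,\lfloor\theta/(16\gamma)\rfloor\}$. Set $K_m=1200$.
- **Arbitrary law:** use (H2) with $\varepsilon=\gamma$. Set $K_m$ equal to that agent's $K_0$.

After a cycle of length $\Delta$ and cost $C$, it sets

$$\gamma\leftarrow\gamma+\mu(C+\theta-\gamma\Delta). \tag{20}$$

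### B. Team guarantee

**Theorem 3 (Shared budget).** *In this setting there is a constant $\Lambda$, depending only on $M$, $N$ and $\bar c$, such that every window of $T$ samples contains at most $\bar rT+\Lambda/\mu^2$ updates, and*

$$J_{\rm team}\le\big(\max_mK_m\big)J^*_{\rm team}+\Lambda\sqrt\mu.$$

*Proof.* Constants in $O(\cdot)$ depend only on $M$, $N$ and $\bar c$.

*Part 1: boundedness and the budget.* Consider a maximal run of samples with $\theta_k\ge8N\bar c$. A cycle begun in this run ends with a level of at least $\gamma+\mu\Delta(8\bar c-\gamma)$. The level therefore gains at least $4\bar c\mu\Delta$ while it is below $4\bar c$, and it cannot fall below $4\bar c$ afterwards.

After at most $1/\mu+2N$ samples of the run, every threshold is at least $\bar c$, so every new cycle lasts $N$ samples. Since $M/N<\bar r$,

$$\theta_k\le8N\bar c+\mu^2M(1/\mu+2N+3)=O(1).$$

By (20), each new level is a convex combination of $\gamma$ and $(C+\theta)/\Delta$. The levels are therefore $O(1)$ as well. Summing (19) over a window proves the budget bound.

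*Part 2: one cycle.* Fix a centralized schedule within budget, with cost $J'$. Along a subsequence of horizons, its expected per-agent average costs and rates converge to limits $J_m$ and $r_m\in[1/N,1]$. These satisfy $\sum_mJ_m\le J'$ and $\sum_mr_m\le\bar r$.

By (7), agent $m$ satisfies (8) with $(\alpha,J^*)$ replaced by $(1/r_m,J_m)$. This is the only property of that pair used in (10) and Lemma 4.

Put $z=\gamma-K_mJ_m-r_m\theta$. We claim that

$$z>0\quad\Longrightarrow\quad\gamma t-\mathbb EC_\tau\ge\theta+z. \tag{21}$$

Under (H2), Case 2 of Theorem 1 gives $\gamma t-\mathbb EC_\tau\ge(\gamma-K_mJ_m)/r_m\ge\theta+z$.

For the $H$-trigger, $z>0$ implies $J_m<\gamma/1200$ and $\theta/\gamma<1/r_m$. Hence $H=1$ or $16H\le1/r_m$. Using $F=0$ in the first case and Lemma 4 in the second,

$$\varepsilon+F\le2\varepsilon+4J_m\le0.51\gamma.$$

If $t\le72H$, Lemmas 2(b) and 3 give (9) with $b'=0$ and $\gamma/g=4(9+4t/H)\le1188$. Then (10) proves (21). If $t>72H$, Lemma 3 with $\sigma=0$ gives

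$$\gamma t-\mathbb EC_\tau\ge0.49\gamma t\ge35\gamma H\ge\theta+\gamma\ge\theta+z,$$

where we used $32\gamma H\ge\theta$.

*Part 3: summation.* Index one agent's cycles by $i$. The price changes by $O(\mu^2)$ in a cycle, and $z_{i+1}-z_i=O(\mu)$. By (20) and (21),

$$\mathbb E[(z_{i+1}^+)^2\mid\mathcal F_{k_i}]\le(1-2\mu)(z_i^+)^2+O(\mu^2).$$

Summing over the at most $T$ cycles begun before $T$ and applying Cauchy–Schwarz gives

$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k_i<T}z_i^+=O(\sqrt\mu). \tag{22}$$

Let $C^{(i)}$ be the cost of cycle $i$. Telescope (20) and use $\gamma_i\le K_mJ_m+r_m\theta_{k_i}+z_i^+$ to obtain

$$\sum_{k_i<T}\big(C^{(i)}+\theta_{k_i}\big)\le K_mJ_mT+r_m\sum_{k<T}\theta_k+N\sum_{k_i<T}z_i^++O(\mu^2T+1/\mu).$$

Now sum over the agents. After moving the prices to the right, their contribution is at most $\sum_{k<T}\theta_k(\bar r-n_k)$. Squaring (19) bounds this by $\mu^2M^2T/2$. Together with (22), this gives

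$$J_{\rm team}\le\big(\max_mK_m\big)J'+O(\sqrt\mu).$$

Take the infimum over centralized schedules. ∎

**Remark 3 (Robots tracking moving references).** Consider double-integrator robots, as in [2], whose position references have i.i.d. increments. With position error and velocity as the state, $(A-I)^2=0$. The factor is then at most 25 for any number of robots. This holds for synchronous updates by Theorem 1 and, for bounded disturbances, for asynchronous updates by Theorem 3. The model does not include the dependence of Voronoi centroids on robot positions.

## VI. Conclusion

For linear plants with symmetric i.i.d. disturbances, knowledge of the disturbance law is worth at most an absolute factor in quadratic prediction-error cost. A disturbance-free look-ahead statistic and one adapted threshold achieve this factor at the prescribed average update rate. Convex triggers cannot. With bounded disturbances, a common price gives a similar guarantee for teams sharing a budget.

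The constants have not been optimized. The comparison is with schedules that use the same nominal predictor, and it does not include controllers that infer information from the absence of events. Open questions are whether an absolute factor is possible for all plants without symmetry, and whether the results extend to the closed-loop cost of nonlinear or constrained MPC.
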